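\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{{\mathbb R}}
\newcommand{\T}{{\mathbb T}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cO}{{\mathcal O}}
\newcommand{\cW}{{\mathcal W}}
\newcommand{\bE}{{\mathbf E}}
\newcommand{\eps}{\epsilon}

\title{Which optimal control problems arise from rough energy landscapes?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a controlled Brownian particle in $\R^d$, $d\ge2$, whose potential carries a rapidly oscillating periodic perturbation. We ask which homogenized control problems can be produced by choosing the perturbation, with no bound on its amplitude. For an even, convex and superlinear control cost, the limit is governed by the distribution of the corrector gradient under the Gibbs measure. If the macroscopic data depend on $k<d$ coordinates, we prove that the closure of these distributions is described by one matrix identity between first and second moments. For $k=d$ we prove that this description fails. We deduce a formula for the largest effective Hamiltonian and characterize the costs for which roughness never increases the Hamiltonian. For $k<d$ we also determine all limits of problems with quadratic cost and arbitrary actuators, and show that the isotropic quadratic cost is the only nontrivial one whose effective Hamiltonian is a continuous function of the effective diffusivity.
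\end{abstract}

\section{Introduction}

Diffusion in a rough energy landscape is a common model for the conformational dynamics of molecules and for transport in heterogeneous media. On large scales the roughness is felt through an effective diffusivity $K$, which is at most the bare one. Bounds on $K$ are available for potentials with one or many small scales \cite{BO,DP}. When the particle is steered by an external force, homogenization replaces the Hamilton--Jacobi--Bellman equation by an effective one. For a given landscape this limit is well understood \cite{BBM,Evans,BK}.

Zhang, Latorre, Pavliotis and Hartmann \cite{ZLPH} asked whether one may reduce the uncontrolled dynamics first and optimize afterwards. For a quadratic cost, with control and noise entering in the same way, they use a logarithmic transformation to show that the limiting value function is that of the reduced model. It depends on the landscape only through $K$, although a nearly optimal feedback also needs the corrector (see also \cite{DSW}). They single out the quadratic cost as an exceptional case. This article describes what the small scales can do to a control problem outside that case.

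\subsection{The landscape as an unknown}

To fix ideas, let
\[
dx_s=\bigl(u_s-\eps^{-1}\nabla p(x_s/\eps)\bigr)ds+\sqrt{2/\beta}\,dw_s
\]
with $p$ periodic, and suppose that the particle has to be moved over a long distance at the running cost $g+L(u)$, where $g>0$. For $L(u)=\frac12|u|^2$, roughness can only raise the price. Now add a fuel term, so that $L(u)=\alpha|u|+\frac12|u|^2$. In a flat landscape the optimal cost per unit length is $\sqrt{2g}+\alpha$. We will see that its infimum over all landscapes is
\begin{equation}\label{fuel}
\sqrt{2g}+\min\{\alpha,\sqrt{2g}\}.
\end{equation}
Thus a landscape that slows down the free particle can make the controlled particle much cheaper to move.

For a general cost, the effective Hamiltonian is an average of the Legendre transform of $L$ over the values of the corrector gradient, weighted by the Gibbs measure of $p$. To know which control problems can occur, one therefore has to know which distributions the corrector gradient can have.

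\subsection{One identity, and no other constraint}

The cell problem implies an identity between the first two moments of this distribution, which expresses the equality of the two usual formulae for $K$. Our main result, Theorem~\ref{thm:main}, says that up to closure there is no other constraint, provided that the macroscopic data of the control problem depend on fewer than $d$ coordinates. This is the usual situation in molecular applications, where only a few reaction coordinates matter. The proviso is sharp in every dimension $d\ge2$. Optimization over landscapes of arbitrary amplitude thereby becomes a moment problem. Some consequences are listed in Table~\ref{tab}.

\begin{table}[ht]
\centering
\begin{tabular}{ll}
control cost & effect of a well-chosen landscape\\ \hline
$|u|^q$, $1<q<2$ & makes the optimal cost arbitrarily small\\
$|u|^q$, $q\ge2$ & never lowers the optimal cost\\
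$\alpha|u|+\frac12|u|^2$ & gives \eqref{fuel} per unit length\\
not isotropic & lowers the optimal cost in some slab problem
\end{tabular}
\caption{Exit from a slab, with constant state cost and no macroscopic force.}\label{tab}
\end{table}

The closest earlier work concerns fields in composite conductors, where the Gibbs density plays the role of the conductivity. The determinant of the corrector matrix is positive in the plane \cite{AN} and nonnegative for laminates \cite{BN}, but can change sign in three dimensions \cite{BMN}. The sharp integrability exponent at bounded contrast is known in the plane \cite{LN,Faraco}, and \cite{BMT} studies when a single given gradient field solves some conductivity equation. With respect to Lebesgue measure, distributions of gradients are characterized by Jensen's inequality for all quasiconvex functions \cite{KP}, which is not an explicit condition. To our knowledge the distributions with respect to the Gibbs measure have not been determined before.

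Our construction owes several ideas to earlier work. Camar-Eddine and Seppecher \cite{CS} used thin, highly conducting fibres to find the closure of diffusion functionals in three dimensions. Here the conductivity is also the probability weight, so connections have a price and must be shown to carry little mass. Homogenization with respect to singular measures is developed in \cite{Zhikov}. The principle that many-sheeted surfaces escape all but the linear constraints on their tangent planes is due to Burago and Ivanov \cite{BI}.

Section~\ref{sec:problem} introduces the control problem and states the main theorem. Section~\ref{sec:app} applies it to three questions: the most favourable landscape (Sec.~\ref{ssec:best}), control with few actuators (Sec.~\ref{ssec:few}), and the costs for which the reduced model suffices (Sec.~\ref{ssec:red}). Appendix~\ref{app:constr} constructs the landscapes, Appendix~\ref{app:rigid} treats the case in which all coordinates are resolved, and Appendix~\ref{app:value} proves convergence of the value function.

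\section{Controlled diffusion in a rough potential}\label{sec:problem}

Throughout, $d\ge2$, $1\le k\le d$, and $\beta>0$ is fixed. A \emph{landscape} is a function $p\in C^\infty(\T^d)$, where $\T^d=\R^d/\mathbb Z^d$. We fix a $d\times k$ matrix $\Xi$ with orthonormal columns and call $z=\Xi^Tx$ the \emph{resolved coordinates}. The gradient of a vector-valued function has the gradients of the components as its columns. The divergence of a matrix field is taken column by column, and $|\cdot|$ is the Euclidean norm, also for matrices. The dynamics are
\begin{equation}\label{sde}
dx_s=\bigl(u_s-\nabla\Phi^\eps(x_s)\bigr)ds+\sqrt{2/\beta}\,dw_s,\qquad
\Phi^\eps(x)=\Phi_0(\Xi^Tx)+p(x/\eps).
\end{equation}

\subsection*{Cost functional}
Let $\tau$ be the first exit time of $z_s=\Xi^Tx_s$ from a set $O\subset\R^k$, and put
\[
J(u)=\bE\int_0^\tau\bigl(G(z_s)+L(u_s)\bigr)ds,\qquad V^\eps_p(x)=\inf_uJ(u).
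\]
Here $x_0=x$, and the infimum runs over bounded progressively measurable controls in the weak formulation. The following assumptions are always in force.

\subsubsection*{Assumption 1} The set $O$ is open and bounded with smooth boundary, $\Phi_0$ is smooth, and $G$ is continuous and strictly positive on $\bar O$.

\subsubsection*{Assumption 2} The function $L\colon\R^d\to[0,\infty]$ is convex, lower semicontinuous and even, with $L(0)=0$ and $L(u)/|u|\to\infty$ as $|u|\to\infty$.

\medskip\noindent
The value $+\infty$ allows for constraints and for missing actuators. The Hamiltonian
\[
H(\eta)=\sup_u\{u\cdot\eta-L(u)\}
\]
is finite, convex, even and nonnegative, with $H(0)=0$. We say that $H$ has \emph{quadratic growth} if $H(\eta)\le C(1+|\eta|^2)$ for some $C$. This is equivalent to $\liminf_{|u|\to\infty}L(u)/|u|^2>0$.

\subsection{Effective Hamiltonian}

Let $\rho=e^{-\beta p}/\int e^{-\beta p}\,dy$ be the Gibbs density on $\T^d$, and let $\Theta\colon\T^d\to\R^d$ solve the cell problem
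\begin{equation}\label{cell}
\nabla\cdot(\rho F_p)=0,\qquad F_p=I+\nabla\Theta .
\end{equation}
The \emph{corrector law} $\nu_p$ is the distribution of the $d\times k$ matrix $F_p(y)\Xi$ when $y$ has density $\rho$. For any law $\nu$ on $\R^{d\times k}$ with finite second moment, set
\[
K_\nu=\int E^TE\,\nu(dE),\qquad H_\nu(\zeta)=\int H(E\zeta)\,\nu(dE),\quad\zeta\in\R^k.
\]
Then $K_p:=K_{\nu_p}$ is the effective diffusivity of the resolved coordinates, and $0<K_p\le I$. We also write
\[
H_p(\xi)=\int_{\T^d} H(F_p\xi)\,\rho\,dy,\qquad \xi\in\R^d,
\]
so that $H_{\nu_p}(\zeta)=H_p(\Xi\zeta)$. The homogenized dynamic programming equation is $\cF_p[U]=0$, where
\[
\cF_p[U]=\beta^{-1}K_p:\nabla^2U-\nabla\Phi_0\cdot K_p\nabla U-H_p(\Xi\nabla U)+G .
\]
Results of the following kind are classical \cite{BBM,Evans}. A proof under our assumptions is given in Appendix~\ref{app:value}.

\begin{prop}\label{prop:hom}
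Let $U\in C^2(\bar O)$. If $\cF_p[U]\ge0$ in $O$ and $U\le0$ on $\partial O$, then $V_p^\eps(x)\ge U(\Xi^Tx)-o(1)$ as $\eps\to0$, uniformly for $\Xi^Tx\in O$. If $\cF_p[U]\le0$ in $O$ and $U\ge0$ on $\partial O$, then $V_p^\eps(x)\le U(\Xi^Tx)+o(1)$ in the same sense.
\end{prop}

\subsection{Attainable corrector laws}

Let $\cW_2$ denote the quadratic Wasserstein distance. Convergence in $\cW_2$ is equivalent to convergence of the integrals of all continuous functions that grow at most quadratically \cite{Villani}.

\begin{defn}
A law $\nu$ on $\R^{d\times k}$ with finite second moment is \emph{balanced} if
\begin{equation}\label{bal}
\int (E-\Xi)^TE\,\nu(dE)=0 .
\end{equation}
It is \emph{attainable} if $\cW_2(\nu_{p_n},\nu)\to0$ for some sequence of landscapes $p_n$.
\end{defn}

Testing \eqref{cell} with $\Theta$ shows that every $\nu_p$ is balanced. Hence so is every attainable law. The main result concerns the converse.

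\begin{thm}\label{thm:main}
Let $d\ge2$.
\begin{enumerate}
\item[(a)] If $k<d$, every balanced law is attainable.
\item[(b)] If $k=d$, the law $\frac34\delta_{\Xi/2}+\frac14\delta_{3\Xi/2}$ is balanced but not attainable.
\end{enumerate}
\end{thm}

The two parts are proved in Appendices~\ref{app:constr} and~\ref{app:rigid}.

\begin{cor}\label{cor:closure}
Let $k<d$ and let $H$ have quadratic growth. Then the sets
\[
\{(K_p,H_{\nu_p}) : p\text{ a landscape}\}\quad\text{and}\quad\{(K_\nu,H_\nu):\nu\text{ balanced}\}
\]
have the same closure, with locally uniform convergence in the second entry. In particular this closure is convex.
\end{cor}

\begin{proof}
Convergence in $\cW_2$ gives convergence of $K_\nu$ and pointwise convergence of $H_\nu$. The latter is locally uniform by convexity. Condition \eqref{bal} and the pair $(K_\nu,H_\nu)$ are linear in $\nu$.
\end{proof}

\begin{rem}
The proof of (a) gives no bound on the amplitude of $p_n$. Under such a bound we solve only a special case (Proposition~\ref{prop:amp}). For $k=d\ge3$ the proof still applies to balanced laws carried by singular matrices, but we do not determine all attainable laws when $k=d$.
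\end{rem}

\section{Three applications}\label{sec:app}

\subsection{The most favourable landscape}\label{ssec:best}

A larger Hamiltonian corresponds to a smaller control cost. We therefore compute the largest Hamiltonian that a landscape can produce at a given $\xi$. Put $Q_\xi(\eta)=\eta\cdot(\eta-\xi)$.

\begin{thm}\label{thm:sharp}
For every $\xi\in\R^d\setminus\{0\}$,
\begin{equation}\label{sharp}
H^\sharp(\xi):=\sup_pH_p(\xi)=\min_{\lambda\ge0}\ \sup_{\eta\in\R^d}\bigl\{H(\eta)-\lambda Q_\xi(\eta)\bigr\}.
\end{equation}
This quantity is finite if and only if $H$ has quadratic growth.
\end{thm}

\begin{proof}
Since $\int Q_\xi(F_p\xi)\rho\,dy=0$, the left side is at most the right side. For the converse, assume that $s=H^\sharp(\xi)$ is finite. Apply Theorem~\ref{thm:main}(a) with $k=1$ and $\Xi=\xi/|\xi|$. As $H$ is continuous and nonnegative, Fatou's lemma gives $\int H\,d\pi\le s$ for every finitely supported law $\pi$ with $\int Q_\xi\,d\pi=0$. Laws with one atom give $H\le s$ on $\{Q_\xi=0\}$. Laws with two atoms give
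\[
\frac{H(\eta_+)-s}{Q_\xi(\eta_+)}\le\frac{H(\eta_-)-s}{Q_\xi(\eta_-)}\qquad\text{whenever }Q_\xi(\eta_+)>0>Q_\xi(\eta_-).
\]
Choose a real number $\lambda$ between the supremum of the left side and the infimum of the right side. Then $H-\lambda Q_\xi\le s$ everywhere, and $\lambda\ge0$ because $H\ge0$. This proves \eqref{sharp}, from which the last assertion can be read off.
\end{proof}

\subsection*{Exit from a slab}
A \emph{slab problem} is the case $k=1$, $\Xi=e$, $O=(-\ell,\ell)$, $\Phi_0=0$ and $G=g$, for a unit vector $e$ and constants $\ell,g>0$. By Proposition~\ref{prop:hom}, $V^\eps_p$ converges to
\begin{equation}\label{ode}
V_p(z)=\int_{|z|}^\ell v_p(t)\,dt,\qquad K_p\,v_p'=\beta\bigl(g-H_p(v_pe)\bigr),\quad v_p(0)=0 .
\end{equation}
The function $v_p$ increases to $c_p=\sup\{c\ge0:H_p(ce)<g\}\in(0,\infty]$. Hence $c_p=\lim_{\ell\to\infty}V_p(0)/\ell$ is the optimal cost per unit length. Since the $H_p$ are convex and vanish at the origin,
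\begin{equation}\label{cp}
\inf_pc_p=\sup\{c\ge0:H^\sharp(ce)<g\}.
\end{equation}
The index $0$ will refer to the flat landscape $p=0$.

\begin{thm}\label{thm:help}
\begin{enumerate}
\item[(a)] If $\liminf_{|u|\to\infty}L(u)/|u|^2=0$, then for every $k\le d$ and all data satisfying Assumption~1,
\[
\inf_p\ \limsup_{\eps\to0}\ \sup_xV_p^\eps(x)=0 .
\]
\item[(b)] The following are equivalent:
\begin{enumerate}
\item[(i)] $V_p\ge V_0$ for every landscape and every slab problem;
\item[(ii)] $H_p\le H$ for every landscape;
\item[(iii)] $H(\eta)=h(|\eta|)$, where $h$ is differentiable on $(0,\infty)$ and
\begin{equation}\label{safe}
h(t)\le h(s)+\frac{h'(s)}{s}\,t(t-s)\qquad\text{for all }s>0,\ t\ge0 .
\end{equation}
\end{enumerate}
\end{enumerate}
\end{thm}

\begin{proof}
(a) Let $U(z)=\delta(z_1+C)$, where $\delta>0$ and $z_1+C\ge0$ on $\bar O$. Then $\cF_p[U]\le\delta|\nabla\Phi_0|+G-H_p(\delta\Xi e_1)$. By Theorem~\ref{thm:sharp} this is negative on $\bar O$ for a suitable $p$. Apply Proposition~\ref{prop:hom} and let $\delta\to0$.

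(b) Suppose (ii) holds. As $v_p'>0$ and $K_p\le1$, equation \eqref{ode} gives $v_p'\ge\beta(g-H(v_pe))$. Thus $v_p\ge v_0$ on $[0,\infty)$, which implies (i). If (ii) fails, choose $p$, $\xi$ and $g$ with $H(\xi)<g<H_p(\xi)$, and let $e=\xi/|\xi|$. Then $c_p<|\xi|<c_0$, so (i) fails for large $\ell$.

By \eqref{sharp}, (ii) holds if and only if for each $\xi\ne0$ there is $\lambda\ge0$ with
\begin{equation}\label{touch}
H(\eta)\le H(\xi)+\lambda Q_\xi(\eta)\qquad\text{for all }\eta .
\end{equation}
In that case a smooth function touches the convex function $H$ from above at $\xi$. So $H$ is differentiable there, with $\nabla H(\xi)=\lambda\xi$. It follows that $H=h(|\cdot|)$ and $\lambda=h'(|\xi|)/|\xi|$. For such $H$ and $\lambda$, and for given $|\eta|$, the right side of \eqref{touch} is smallest when $\eta$ points in the direction of $\xi$. Hence \eqref{touch} is equivalent to \eqref{safe}.
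\end{proof}

Because $\frac12(t^2-s^2)\le t(t-s)$, condition \eqref{safe} holds whenever $t\mapsto h(\sqrt t)$ is concave. This covers $L=|u|^q$ with $q\ge2$, as well as the constraint $|u|\le1$.

For the cost $L=\alpha|u|+\frac12|u|^2$ of the introduction, $h(t)=\frac12(t-\alpha)_+^2$. The supremum in \eqref{sharp} is infinite unless $\lambda\ge\frac12$, and for such $\lambda$ the function $t\mapsto h(t)-\lambda t(t-|\xi|)$ is concave. If $|\xi|\ge2\alpha$, take $\lambda=1-\alpha/|\xi|$. The maximum is then at $t=|\xi|$, so $H^\sharp(\xi)=H(\xi)$. If $|\xi|\le2\alpha$, the value at $t=|\xi|/2$ is at least $|\xi|^2/8$, and for $\lambda=\frac12$ this is the maximum. So $H^\sharp(\xi)=|\xi|^2/8$. Formula \eqref{fuel} now follows from \eqref{cp}.

\subsection{Control with few actuators}\label{ssec:few}

Suppose that the force is $u=Bv$, at the cost $\frac12|v|^2$. Then $H(\eta)=\frac12\eta\cdot R\eta$ with $R=BB^T$, and the homogenized problem is described by the two matrices
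\[
K_p\qquad\text{and}\qquad M_p=\int E^TRE\,\nu_p(dE).
\]
In the setting of \cite{ZLPH}, $R$ is a multiple of the identity and $M_p$ is the same multiple of $K_p$. In general, let $r_-$ and $r_+$ be the smallest and the largest eigenvalue of $R$.

\begin{thm}\label{thm:KM}
Let $k<d$. A pair $(K,M)$ of symmetric $k\times k$ matrices is a limit of pairs $(K_p,M_p)$ if and only if there is a $d\times k$ matrix $X$ such that
\[
\Xi^TX=K,\qquad S:=K-X^TX\ge0,\qquad r_-S\le M-X^TRX\le r_+S .
\]
\end{thm}

\begin{proof}
For a landscape, let $X$ be the mean of $\nu_p$. By \eqref{bal}, $\Xi^TX=K_p$, and
\[
S=\int(E-X)^T(E-X)\,d\nu_p,\qquad M_p-X^TRX=\int(E-X)^TR(E-X)\,d\nu_p .
\]
So the conditions hold. They pass to the limit because $X^TX\le I$.

Conversely, the conditions allow us to write $S=S_++S_-$ and $M-X^TRX=r_+S_++r_-S_-$ with $S_\pm\ge0$. Let $e_\pm$ be unit eigenvectors of $R$ for $r_\pm$, and let $\gamma_\pm$ be independent centred Gaussian vectors with covariances $S_\pm$. The law of $X+e_+\gamma_+^T+e_-\gamma_-^T$ is balanced and yields the pair $(K,M)$. Apply Corollary~\ref{cor:closure}.
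\end{proof}

If the actuators act on exactly the resolved coordinates, $R=\Xi\Xi^T$, the conditions reduce to $K^2\le M\le K$. If there is a single actuator $B=b$, with $|b|=1$ and $\Xi^Tb=0$, they reduce to
\begin{equation}\label{hidden}
0\le M\le K-K^2 .
\end{equation}
In both cases necessity follows from $X^TX\ge K^2+X^T(I-\Xi\Xi^T)X$, and sufficiency from the choice $X=\Xi K$.

The actuator in \eqref{hidden} has no influence on $z$ in a flat landscape. In a rough one it can steer all $k$ coordinates at once, at a speed that does not degenerate as $k$ grows. To make this precise, consider the constraint $u\in[-1,1]\,b$, for which $H(\eta)=|b\cdot\eta|$. Then $H_{\nu_p}$ is the support function of the set of effective control velocities. Its minimum on the unit sphere is the speed available in every direction.

\begin{cor}
Let $k<d$, $|b|=1$, $\Xi^Tb=0$ and $H(\eta)=|b\cdot\eta|$. Then
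\[
\sup_p\ \min_{|\zeta|=1}H_p(\Xi\zeta)=\frac{\sqrt k\;\Gamma(k/2)}{2\sqrt\pi\;\Gamma((k+1)/2)}\ \ge\ \frac1{\sqrt{2\pi}} .
\]
\end{cor}

\begin{proof}
Let $a_k=\Gamma(k/2)/(\sqrt\pi\,\Gamma((k+1)/2))$ be the mean of $|\zeta_1|$ on the unit sphere. By \eqref{hidden}, $\int|E^Tb|^2d\nu_p\le k/4$. So the spherical mean of $H_{\nu_p}$ is $a_k\int|E^Tb|\,d\nu_p\le a_k\sqrt k/2$. If $\gamma$ is uniform on the sphere of radius $\sqrt k/2$ in $\R^k$, the law $\nu$ of $\frac12\Xi+b\gamma^T$ is balanced, and $H_\nu(\zeta)=a_k\sqrt k\,|\zeta|/2$. Corollary~\ref{cor:closure} gives the equality. Finally, a standard Gaussian vector $N$ in $\R^k$ satisfies $\sqrt{2/\pi}=\bE|N_1|=a_k\bE|N|\le a_k\sqrt k$.
\end{proof}

\subsection*{Landscapes of bounded amplitude}
For quadratic costs, the effect of an amplitude constraint on \eqref{sharp} is explicit.

\begin{prop}\label{prop:amp}
Let $H(\eta)=\frac12\eta\cdot R\eta$, $\xi\ne0$ and $A>0$. The supremum of $H_p(\xi)$ over all landscapes with $\beta(\max p-\min p)\le A$ equals
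\[
H(\xi)+\tanh^2(A/2)\bigl(H^\sharp(\xi)-H(\xi)\bigr).
\]
\end{prop}

\begin{proof}
Write $\langle\cdot\rangle$ for the mean with respect to $\rho$. Let $\kappa=(\int\rho^{-1}dy)^{-1}$, $f=\kappa/\rho$ and $Y=F_p\xi-f\xi$. Then $\langle f\rangle=\langle f^2\rangle=\kappa$, and $\langle fY\rangle=0$ because $\int F_p\,dy=I$. Therefore
\[
H_p(\xi)=\kappa H(\xi)+\langle H(Y)\rangle,\qquad
0=\langle Q_\xi(F_p\xi)\rangle=\langle Y\cdot(Y-(1-f)\xi)\rangle .
\]
With the optimal $\lambda$ of \eqref{sharp}, homogeneity gives $H(Y)\le t^2H^\sharp(\xi)+\lambda Y\cdot(Y-t\xi)$ for all real $t$. Taking $t=1-f$ and averaging, we obtain
\[
H_p(\xi)\le\kappa H(\xi)+(1-\kappa)H^\sharp(\xi).
\]
By the Kantorovich inequality, $1-\kappa\le\tanh^2(A/2)$. This proves the upper bound.

Now let $p$ be a function of $n\cdot y$ with $n\in\mathbb Z^d\setminus\{0\}$, and let $P$ be the orthogonal projection onto $n^\perp$. Then $Y=(1-f)P\xi$, so $H_p(\xi)=\kappa H(\xi)+(1-\kappa)H(P\xi)$. Smoothed square waves bring $1-\kappa$ arbitrarily close to $\tanh^2(A/2)$, and the points $P\xi$ are dense in the sphere $\{Q_\xi=0\}$. It remains to see that the maximum $s$ of $H$ on this sphere is at least $H^\sharp(\xi)$. By convexity $H\le s$ on the ball $\{Q_\xi\le0\}$. Both functions are quadratic and $Q_\xi(\xi/2)<0$, so the S-lemma \cite{PT} yields $\lambda\ge0$ with $H-s\le\lambda Q_\xi$ on $\R^d$, as required.
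\end{proof}

\subsection{Costs for which the reduced model suffices}\label{ssec:red}

The uncontrolled reduced model retains nothing of the landscape except $K_p$. A procedure that reduces first and optimizes afterwards must therefore recover the effective Hamiltonian from $K_p$. If it is to be stable under small errors in $K_p$, then the cost used in \cite{ZLPH} is essentially the only possible one.

\begin{thm}
Let $k<d$. There is a continuous function $\Psi$ on $\{0\le K\le I\}\times\R^k$ with $H_p(\Xi\zeta)=\Psi(K_p,\zeta)$ for all $p$ and $\zeta$ if and only if $H(\eta)=c|\eta|^2$ for some $c\ge0$.
\end{thm}

\begin{proof}
For $H=c|\eta|^2$ take $\Psi=c\,\zeta\cdot K\zeta$. Conversely, suppose that $\Psi$ exists, and put $e=\Xi e_1$. Then $H^\sharp(e)<\infty$, so $H$ has quadratic growth. By Corollary~\ref{cor:closure}, $H_\nu=\Psi(K_\nu,\cdot)$ for every balanced $\nu$.

Let $\eta$ have a law $\pi$ on $\R^d$ with $\int\eta\,d\pi=e/2$ and $\int|\eta|^2d\pi=1/2$. The law of $\eta e_1^T$ is balanced, with $K=\frac12e_1e_1^T$. Thus $\int H\,d\pi$ is the same for all such $\pi$.

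Let $\pi_+$ and $\pi_-$ be any two finitely supported laws that give the same integrals to $\eta$ and $|\eta|^2$. The point $(e/2,1/2)$ is interior to the convex hull of $\{(\eta,|\eta|^2)\}$. So for small $t>0$ there is a law $\pi_0$ such that both $(1-t)\pi_0+t\pi_\pm$ have the moments prescribed above. Hence $\int H\,d\pi_+=\int H\,d\pi_-$. By linear algebra, $H$ is a linear combination of $1,\eta_1,\dots,\eta_d$ and $|\eta|^2$. Since $H$ is even, nonnegative and zero at the origin, the claim follows.
\end{proof}

\appendix

\section{Construction of the landscapes}\label{app:constr}

We prove Theorem~\ref{thm:main}(a). It is enough to solve the cell problem approximately, and to do so for a singular measure in place of $\rho$. This rests on the hypercircle identity of Prager and Synge \cite{PS}. By a \emph{current} we mean a finite matrix-valued measure.

\begin{lem}\label{lem:approx}
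Suppose that for every $\delta>0$ there are a probability measure $\mu$ on $\T^d$, a field $S\in L^2(\mu;\R^{d\times k})$ and a function $\chi\in C^1(\T^d;\R^k)$ such that
\[
\nabla\cdot(S\mu)=0,\qquad\|S-\Xi-\nabla\chi\|_{L^2(\mu)}\le\delta,\qquad\cW_2(\mathrm{law}_\mu S,\nu)\le\delta .
\]
Then $\nu$ is attainable.
\end{lem}

\begin{proof}
Let $\phi_t$ be the heat kernel of $\T^d$. The function $\rho=\phi_t*\mu$ is the Gibbs density of the landscape $p=-\beta^{-1}\log\rho$, and $j=\phi_t*(S\mu)$ is divergence-free. Put $X=\Xi+\nabla\chi$. The periodic gradient $X-F_p\Xi$ is orthogonal to the divergence-free field $\rho F_p\Xi-j$. This and Jensen's inequality give
\[
\int|X-F_p\Xi|^2\rho\,dy\le\int|X-j/\rho|^2\rho\,dy\le\iint|X(y)-S(y')|^2\phi_t(y-y')\,\mu(dy')\,dy .
\]
As $t\to0$, the right side tends to $\|X-S\|^2_{L^2(\mu)}$ and $\mathrm{law}_\rho X\to\mathrm{law}_\mu X$ in $\cW_2$, because $X$ is continuous. Hence $\limsup_{t\to0}\cW_2(\nu_p,\nu)\le3\delta$.
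\end{proof}

The attainable laws form a closed set, and the finitely supported balanced laws are dense among all balanced laws. To see the latter, partition $\R^{d\times k}$ into finitely many sets of small diameter and the complement of a large ball. By the Richter--Tchakaloff theorem \cite{BT}, the restriction of $\nu$ to each part can be replaced by a finitely supported measure on that part with the same moments up to order two. This preserves \eqref{bal} and changes $\nu$ little in $\cW_2$. From now on, therefore,
\[
\nu=\sum_im_i\delta_{E_i},\qquad Z_i=E_i-\Xi,\qquad\sum_im_iZ_i^TE_i=0,\qquad\bar E=\sum_im_iE_i .
\]

\subsection{Plates and wires in dimension $d\ge3$}

Fix a small $\delta>0$. Constants $C$ depend only on $\nu$, $\Xi$ and $d$. We treat the value of $\chi$ as an additional coordinate, and so work first in the group $\mathbb G=\T^d\times\R^k$.

\subsubsection*{Step 1: a continuum of plates}
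Since $k<d$, the columns of $E_i$ lie in a hyperplane of $\R^d$. Let $D_i$ be a closed $(d-1)$-dimensional cube of diameter $1/10$ in that hyperplane. Let $\sigma_i$ be the image of the uniform probability measure on $D_i$ under $y\mapsto(y,Z_i^Ty)\in\mathbb G$. A \emph{plate of type $i$} is a translate of the support of $\sigma_i$. The columns of
\[
\hat E_i=\begin{pmatrix}E_i\\ Z_i^TE_i\end{pmatrix}
\]
are tangent to these plates. So $b_i=\nabla\cdot(\hat E_i\sigma_i)$ is a finite $\R^k$-valued measure on the relative boundary of the support of $\sigma_i$.

Let $\tau_i$ be the convolution of $dy\otimes\delta_0$ with all $\sigma_j$, $j\ne i$. Then $\tau_i*\sigma_i=dy\otimes\pi$, where $\pi$ is a compactly supported law on $\R^k$ that does not depend on $i$. Because $\nu$ is balanced,
\[
\sum_im_i\hat E_i\,(\tau_i*\sigma_i)=\begin{pmatrix}\bar E\\0\end{pmatrix}dy\otimes\pi .
\]
This current is divergence-free in $\mathbb G$. In other words,
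\begin{equation}\label{cancel}
\sum_im_i\,\tau_i*b_i=0 .
\end{equation}

\subsubsection*{Step 2: finitely many disjoint plates}
For an $\R^k$-valued measure $b=(b^1,\dots,b^k)$ on $\mathbb G$ with compact support and total mass zero, put
\[
\|b\|_*=\sum_{l=1}^k\sup\Bigl\{\int\varphi\,db^l:\ \mathrm{Lip}\,\varphi\le1\Bigr\}.
\]
If $b$ is the divergence of a current, $\|b\|_*$ is at most $C$ times the total variation of that current.

Approximate $\tau_i$ by a finitely supported law $\tau_i'$ in the Wasserstein distance $\cW_1$. Since $\|(\tau_i'-\tau_i)*b_i\|_*\le C\,\cW_1(\tau_i',\tau_i)$, equation \eqref{cancel} lets us arrange that the divergence of $\sum_im_i\hat E_i(\tau_i'*\sigma_i)$ has norm at most $\delta$. This current is carried by finitely many plates. We choose the atoms of the $\tau_i'$ in general position, so that the projections to $\T^d$ of two different plates meet in a set of dimension at most $d-2$.

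Subdivide each projected plate into small closed cubes, and discard those that meet another projected plate. For a fine enough subdivision the discarded part has mass at most $\delta$ with respect to $\sum_im_i\tau'_i*\sigma_i$. What remains of the projected plates is a finite family of pairwise disjoint compact sets in $\T^d$, which we call \emph{sheets}. The $(d-2)$-dimensional faces of the remaining cubes will be called \emph{faces}.

Let $\mu_0$ be the projection of the remaining measure. On each sheet it is a multiple of surface measure, and the sheets of type $i$ have total mass between $m_i-\delta$ and $m_i$. Put $S_0=E_i$ on these sheets. Since the sheets are disjoint, there is $\chi_0\in C^\infty(\T^d;\R^k)$ whose graph contains the remaining parts of all plates, and which is affine with gradient $Z_i$ near each sheet of type $i$. Thus
\begin{equation}\label{exact}
S_0=\Xi+\nabla\chi_0\quad\text{on the sheets.}
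\end{equation}
Away from the sheets we have no bound on $\nabla\chi_0$.

The divergence $b$ of the remaining current in $\mathbb G$ satisfies $\|b\|_*\le C\delta$. It is a finite measure carried by the graph of $\chi_0$ over the faces, and its projection to $\T^d$ is $\nabla\cdot(S_0\mu_0)$.

\subsubsection*{Step 3: closing the circuit}
The graph of $\chi_0$ over a face is convex. Move $b$ along short segments inside these convex sets onto a finite net. If the net is fine enough, the superposition of the segments is a current $\hat T$ of total variation at most $\delta$, and $b'=b+\nabla\cdot\hat T$ is finitely supported. In particular $\|b'\|_*\le C\delta$. Kantorovich--Rubinstein duality \cite{Villani}, applied to each component, gives a finite decomposition
\[
b'=\sum_jc_j\,e_{l_j}\bigl(\delta_{P_j'}-\delta_{P_j}\bigr),\qquad c_j>0,\qquad\sum_jc_jd_j\le C\delta,
\]
where $d_j>0$ is the distance from $P_j$ to $P_j'$ in $\mathbb G$. Here $P_j=(y_j,\chi_0(y_j))$ and $P_j'=(y_j',\chi_0(y_j'))$, with distinct points $y_j$, $y_j'$ on the faces.

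Join $y_j$ to $y_j'$ by a smooth embedded arc $\gamma_j\subset\T^d$, called a \emph{wire}, of length $\ell_j\in(d_j,2d_j)$. We take the wires straight near their ends, with distinct directions transverse to the sheets, and put the rest in general position. Since $d\ge3$, the wires then avoid each other and all faces, except at their endpoints. They cross the sheets transversally in finitely many points.

Let $T$ be the sum of the projection of $\hat T$ to $\T^d$ and the currents $c_j\dot\gamma_je_{l_j}^T\,ds$ along the wires, where $s$ is arc length. The $j$-th of these has divergence $c_je_{l_j}(\delta_{y_j}-\delta_{y_j'})$. Hence
\begin{equation}\label{closed}
\nabla\cdot(S_0\mu_0+T)=0,\qquad|T|(\T^d)\le C\delta .
\end{equation}
The measure $|T|$ is carried by the faces and the wires, so it is singular with respect to $\mu_0$.

\subsubsection*{Step 4: insulating the wires}
On the faces $|\nabla\chi_0|\le C$. We now modify $\chi_0$ to obtain the same bound on the wires. Near $\gamma_j$ use tubular coordinates $(s,\zeta)\in[0,\ell_j]\times\R^{d-1}$, built from an orthonormal normal frame. We have $|\chi_0(y_j')-\chi_0(y_j)|\le d_j\le\ell_j$, and $|\nabla\chi_0|\le C$ near both ends. So there is a smooth function $a(s)$ with $|a'|\le C$ that equals $\chi_0(s,0)$ near the ends. Let $\omega(s)\in[0,1]$ be smooth, equal to $1$ near the ends, and supported where $|\nabla\chi_0(s,0)|\le C$. The function
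\[
g_j(s,\zeta)=a(s)+\omega(s)\bigl(\chi_0(s,\zeta)-\chi_0(s,0)\bigr)
\]
agrees with $\chi_0$ for $s$ near $0$ and $\ell_j$, and satisfies $|\nabla g_j|\le C$ on $\gamma_j$.

For small $t>0$ let $\psi_t$ be a smooth cutoff, equal to $1$ on $[0,t^2]$ and to $0$ on $[t,\infty)$, with $|\psi_t'(r)|\le2/(r|\log t|)$. Put
\[
\chi=\chi_0+\sum_j\psi_t(|\zeta|)\,(g_j-\chi_0).
\]
The $j$-th term is supported within distance $t$ of a fixed compact part of the interior of $\gamma_j$. For small $t$ it therefore vanishes near all faces and all other wires, and $|\nabla\chi|\le C$ on the support of $T$. The support of this term meets the sheets only near the transversal crossings, where $|\zeta|$ is comparable to the distance from the crossing point. Consequently
\[
\int|\nabla\chi-\nabla\chi_0|^2d\mu_0\le C'\Bigl(t^{d-1}+\frac1{|\log t|^2}\int_{t^2}^tr^{d-4}\,dr\Bigr),
\]
with $C'$ independent of $t$. Since $d\ge3$, the right side tends to zero with $t$. We fix $t$ so that it is at most $\delta$.

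Finally let $\mu=\mu_0+|T|$, and define $S$ by $S\mu=S_0\mu_0+T$. Then $S=S_0$ almost everywhere for $\mu_0$, and $|S|=1$ almost everywhere for $|T|$. By \eqref{exact}, \eqref{closed} and the preceding bounds,
\[
\nabla\cdot(S\mu)=0,\qquad\int|S-\Xi-\nabla\chi|^2d\mu\le C\delta,\qquad|\mu(\T^d)-1|\le C\delta .
\]
After normalizing $\mu$, the law of the bounded field $S$ is within $C\delta$ of $\nu$ in total variation, hence within $C\sqrt\delta$ in $\cW_2$. By Lemma~\ref{lem:approx}, $\nu$ is attainable.\qed

\subsection{A single wire in dimension $d=2$}

Here $k=1$ and the $E_i$ are vectors. We may assume that $\nu\neq\delta_0$, since $\delta_0$ is a limit of the balanced laws $(1-t)\delta_0+t\delta_\Xi$. Then $\Xi\cdot\bar E>0$. We may further assume that $\bar E=cn$, with $c>0$ and $n$ a primitive lattice vector, and that $E_i\cdot n^\perp\ne0$ for all $i$. Indeed, a small translation achieves the first property, and splitting each atom into $E_i\pm tn^\perp$ achieves the second. A dilation by a factor close to $1$ then restores \eqref{bal}.

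Divide the indices into two groups according to the sign of $E_i\cdot n^\perp$. Both groups are nonempty. For large $N$, form a polygonal chain by running $N$ times through the vectors $m_iE_i/N$ of the first group. Continue with the corresponding chain for the second group, and extend periodically with period $\bar E$.

Each chain is strictly monotone in the direction $n^\perp$ and stays within $\cO(1/N)$ of a straight segment. These segments form a simple zigzag line. So only consecutive chains can meet, and only within $\cO(1/N)$ of their common corner. Cut each such pair at its intersection point farthest from the corner in the direction $n^\perp$. This removes length $\cO(1/N)$ per period and leaves a simple periodic curve. Scale the curve by $1/(cM)$, where $M$ is a large integer. It is then invariant under translation by $n$ and close to the line $\R n$, so it projects to a simple closed polygon in $\T^2$.

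On the edges of type $i$ put $S=E_i$ and $\mu=c|E_i|^{-1}ds$. Then $S\mu$ is $c$ times the unit tangent of a closed curve, hence divergence-free. The edges of type $i$ have mass $m_i+\cO(1/N)$, and
\[
\oint(S-\Xi)\cdot dy=c^{-1}\sum_im_iZ_i\cdot E_i+\cO(1/N)=\cO(1/N).
\]
So $S-\Xi$ is within $\cO(1/N)$ in $L^2(\mu)$ of a field that is smooth on each edge, vanishes near the vertices, and has zero circulation. Such a field is the restriction of the gradient of a smooth function $\chi$ on $\T^2$. To obtain $\chi$, integrate the tangential component along the polygon, extend affinely in the normal variable along the edges and by constants near the vertices, and cut off. After normalizing $\mu$, Lemma~\ref{lem:approx} applies.\qed

\section{Rigidity when all coordinates are resolved}\label{app:rigid}

We prove Theorem~\ref{thm:main}(b). The argument combines the idea of Allard's strong constancy lemma \cite{Allard} with Lipschitz truncation \cite{AF}. It ends with the following theorem of Ball and James \cite{BJ}. Let $v_n$ be uniformly Lipschitz maps on a cube, and suppose that $\mathrm{dist}(\nabla v_n,\{A,B\})\to0$ in measure, where $\mathrm{rank}(A-B)\ge2$. Then a subsequence of $\nabla v_n$ converges in measure to $A$ or to $B$.

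\begin{lem}\label{lem:weak}
Let $w$ be Lipschitz and let $X$, $Y$ be bounded on a ball $B_{2r}$, with $\nabla w=X+\nabla\cdot Y$. Then there is a number $c$ such that, for all $t>0$,
\[
\bigl|\{y\in B_r:|w-c|>t\}\bigr|\le\frac{C_d}t\int_{B_{2r}}\bigl(r|X|+|Y|\bigr)dy .
\]
\end{lem}

\begin{proof}
Scale to $r=1$ and extend $X$, $Y$ by zero. Let $w_1=\Delta^{-1}\nabla\cdot X+\Delta^{-1}\nabla\cdot(\nabla\cdot Y)$. The first operator has a locally integrable kernel, and the second is of weak type $(1,1)$ by the Calder\'on--Zygmund theorem. So $w_1$ satisfies the stated bound with $c=0$. The difference $w-w_1$ is harmonic in $B_2$. On $B_1$ its gradient $X+\nabla\cdot Y-\nabla w_1$ therefore equals its own convolution with a fixed radial mollifier. Moving all derivatives onto the mollifier bounds this gradient by $C_d\int(|X|+|Y|)$. Take $c$ to be the value of $w-w_1$ at the centre.
\end{proof}

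\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
The matrix $\Xi$ is orthogonal, so we may assume $\Xi=I$. The law $\nu=\frac34\delta_{I/2}+\frac14\delta_{3I/2}$ is balanced, since $\int E\,d\nu=\int E^TE\,d\nu=\frac34I$. Suppose that $\nu_{p_n}\to\nu$ in $\cW_2$. Write $\rho_n$ and $F_n$ for the Gibbs density and the corrector matrix of $p_n$. Choose $f_n(y)\in\{\frac12,\frac32\}$ so that $f_nI$ is nearest to $F_n$. Then $\int|F_n-f_nI|^2\rho_n\,dy\to0$.

\emph{The Gibbs measures cannot concentrate.} Let $g_n=\rho_nf_n$. By \eqref{cell},
\[
\nabla g_n=\nabla\cdot\bigl(\rho_n(f_nI-F_n)\bigr),
\]
and the field in brackets tends to zero in $L^1$. The weak type $(1,1)$ inequality on $\T^d$ shows that $g_n-\int g_n\to0$ in measure. As $g_n\ge0$ and $\int g_n\to\frac34$, Scheff\'e's lemma gives $g_n\to\frac34$ in $L^1$. In particular $\rho_n\ge\frac13$ outside a set of vanishing Lebesgue measure. Moreover the integral of $g_n$ over $\{f_n=\frac12\}$ tends to $\frac38$. It follows that
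\begin{equation}\label{halves}
F_n-f_nI\to0\ \text{ in measure},\qquad\bigl|\{f_n=\tfrac12\}\bigr|\to\tfrac12 .
\end{equation}
It also follows that $N_n=\frac43\rho_nF_n-I$ tends to zero in $L^1$, and that $\rho_n|F_n|^2\le3d+r_n$ with $r_n\ge0$ and $r_n\to0$ in $L^1$.

\emph{Lipschitz truncation.} Let $\delta\in(0,1)$ and $\Lambda>0$ be constants, to be fixed below. Let $A_n\subset\R^d$ be the set of points $y$ such that the average of $|N_n|+r_n$ over every ball centred at $y$ is at most $\delta$. By the maximal inequality, $|(0,1)^d\setminus A_n|\to0$.

Let $v$ be a component of the map $y\mapsto y+\Theta_n(y)$, and let $m_r(y)$ be a median of $v$ on $B_r(y)$. Fix $y\in A_n$ and $r>0$, and put $w=\min\{(v-m_r(y))_+,\Lambda r\}$. Since $N_n$ is divergence-free,
\[
\nabla w=\tfrac43\rho_nF_n^T\nabla w-\nabla\cdot(wN_n).
\]
The first term is bounded by $\frac43(3d+r_n)$, and $|wN_n|\le\Lambda r|N_n|$. By Lemma~\ref{lem:weak}, the set $\{|w-c|>\Lambda r/3\}$ occupies at most a fraction $C_d(\Lambda^{-1}+\delta)$ of $B_r(y)$. Fix $\Lambda$ and $\delta$, depending only on $d$, so that this fraction is at most $\theta=2^{-d-3}$. As $w$ vanishes on half of the ball, $|c|\le\Lambda r/3$. Hence $\{w=\Lambda r\}$ occupies at most a fraction $\theta$. The same argument applies to $-v$, and so
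\[
|v-m_r(y)|\le\Lambda r\quad\text{on }B_r(y),\text{ outside a set of measure }2\theta|B_r| .
\]
Two such exceptional sets cannot cover a ball of radius $r/2$. Comparing $B_r(y)$ with $B_{r/2}(y)$ gives $|m_r(y)-m_{r/2}(y)|\le2\Lambda r$. Summing over dyadic radii and using the continuity of $v$, we get $|m_r(y)-v(y)|\le4\Lambda r$. If $y'\in A_n$ and $r=|y-y'|$, comparing $B_r(y)$ with $B_r(y')$ gives $|m_r(y)-m_r(y')|\le2\Lambda r$. Thus $v$ is $10\Lambda$-Lipschitz on $A_n$.

Extend each component from $A_n$ to $\R^d$ with the same Lipschitz constant. We obtain uniformly Lipschitz maps $v_n$ with $\nabla v_n=F_n$ almost everywhere on $A_n$. By \eqref{halves}, their gradients approach $\{I/2,3I/2\}$ in measure on the unit cube, and each of the two values takes up half of the volume in the limit. The difference of the two matrices has rank $d\ge2$. This contradicts the theorem of Ball and James.
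\end{proof}

\section{Convergence of the value function}\label{app:value}

\begin{proof}[Proof of Proposition~\ref{prop:hom}]
Fix a small $\delta>0$. By approximation in $C^2(\bar O)$ we may assume that $U$ is smooth and that the hypotheses hold up to an error $\delta$. On functions of $x$ and $y=x/\eps$, the generator of the uncontrolled process \eqref{sde} is $\cL^\eps=\eps^{-2}\cL_0+\eps^{-1}\cL_1+\cL_2$, with
\begin{align*}
\cL_0&=\beta^{-1}\Delta_y-\nabla p\cdot\nabla_y,\\
\cL_1&=2\beta^{-1}\nabla_x\cdot\nabla_y-\nabla p\cdot\nabla_x-\Xi\nabla\Phi_0\cdot\nabla_y,\\
\cL_2&=\beta^{-1}\Delta_x-\Xi\nabla\Phi_0\cdot\nabla_x .
\end{align*}
Let $U_1(z,y)=\Theta(y)\cdot\Xi\nabla U(z)$. Then $\cL_0U_1+\cL_1U=0$ by \eqref{cell}. An integration by parts and \eqref{bal} give
\[
\int(\cL_1U_1+\cL_2U)\rho\,dy=\beta^{-1}K_p:\nabla^2U-\nabla\Phi_0\cdot K_p\nabla U .
\]
Let $\tilde H(z,y)$ be a smooth function within $\delta$ of $H(F_p(y)\Xi\nabla U(z))$. By the Fredholm alternative there is a smooth $U_2(z,y)$ for which $\cL_0U_2+\cL_1U_1+\cL_2U-\tilde H$ does not depend on $y$. Put $U^\eps=U+\eps U_1+\eps^2U_2$. Then $\nabla U^\eps=F_p\Xi\nabla U+\cO(\eps)$. For small $\eps$ we thus have
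\[
\bigl|\cL^\eps U^\eps-H(\nabla U^\eps)+G-\cF_p[U]\bigr|\le3\delta,\qquad|U^\eps-U|\le\delta .
\]

In the first case, let $u$ be any control of finite cost, so that $\bE\tau\le J(u)/\min G<\infty$. Since $H$ is even, $u\cdot\nabla U^\eps+L(u)\ge-H(\nabla U^\eps)$. It\^o's formula gives
\[
U^\eps(x)\le2\delta+J(u)+4\delta\,\bE\tau\le2\delta+(1+4\delta/\min G)\,J(u).
\]

In the second case, let $u$ be a measurable feedback with $-u\in\partial H(\nabla U^\eps)$. It is bounded, so \eqref{sde} has a weak solution by Girsanov's theorem. For this control $u\cdot\nabla U^\eps+L(u)=-H(\nabla U^\eps)$, and It\^o's formula gives
\[
\bE\int_0^{\tau\wedge T}\bigl(G+L(u_s)-4\delta\bigr)ds\le U^\eps(x)-\bE\,U^\eps(x_{\tau\wedge T}).
\]
As $U^\eps$ is bounded and $4\delta<\min G$, it follows that $\bE\tau<\infty$. Letting $T\to\infty$, we find $(1-4\delta/\min G)J(u)\le U^\eps(x)+2\delta$. In both cases the assertion follows because $\delta$ is arbitrary.
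\end{proof}

\end{document}
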